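# Lower Bounds for Likelihood-Based Evaluation of Large Language Models: Score Growth, Slow Convergence, and Locked Rankings

Claude

*Autonomous unpublished manuscript*

## Abstract

Joint maximum likelihood in the two-parameter logistic model with non-negative discriminations has been proposed for ranking $N$ large language models on $J$ benchmark items. The convergence theory of the accompanying solver, `cBMM`, assumes bounded iterates. We determine the worst-case cost of this assumption. For fixed $N,J$ and $k=\min(N-1,J)$, the logits needed to come within $\varepsilon$ of the infimum of the loss have worst-case size $\Theta(\varepsilon^{-(k-1)}\log^k(1/\varepsilon))$ as $\varepsilon\to0$. On the $N\times N$ benchmark in which model $i$ fails only item $i$, with $N\ge3$, the optimality gap after $t$ iterations of `cBMM` is $\Omega(t^{-1/(2N-4)})$ from every initialization. Hence no polynomial rate with a universal exponent is possible.

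The same mechanism locks in rankings. Suppose that all responses are observed and independent, that success probabilities are bounded away from 0 and 1, and that $\log N\le J^{1/3}$. With high probability, every ordered list of up to $c\log J$ models holds the top places forever from some open set of initializations. For non-degenerate runs, the order $\log J$ is optimal when the pool contains two well-separated groups of $C\log J$ models. We do not claim that standard random initializations are likely to enter these traps.

## 1 Introduction

Item Response Theory (IRT) is increasingly used in place of average accuracy to compare large language models (LLMs). It gives each model an ability and each item a discrimination and an easiness, and it ranks models by fitted ability. Unlike an average, this ranking comes from a nonconvex optimization problem. Its reliability depends on what a solver can reach.

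Qu, Heng, Zeng and Liu [1] fit the two-parameter logistic (2PL) model by constrained block majorization-minimization (`cBMM`). Their Theorem 2 assumes that the iterates are bounded (H1) and non-degenerate (H2). It concludes convergence to a KKT point, at a linear rate when the Kurdyka–Łojasiewicz exponent is $1/2$. They suggest enforcing (H1) by a constraint, and they report that the fitted rankings are stable across initializations. Other recent theory gives fast convergence from a good start [2, 3]. Logistic factor models are known to diverge on some data [4], but we know of no result that quantifies the **loss caused by bounding the parameters** or the **rate that survives without a bound**.

We answer the first question exactly in the worst case and give a lower bound for the second. Both results come from one mechanism. Suppose that a single model fails some item. The likelihood of that item prefers a curve that is flat on this model and everything below it, and that jumps just above it. A logistic curve can do this only if the ability gap above the model is much larger than the gaps below. With one such item per model, these ratios multiply. Our contributions are:

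- **The exact cost of boundedness.** With $k=\min(N-1,J)$, logits of size $O_{N,J}(\varepsilon^{-(k-1)}\log^k(1/\varepsilon))$ always suffice for small error $\varepsilon$. An explicit benchmark requires this order, including the power of the logarithm (Theorem 1).
- **No universal polynomial rate.** Suppose that every model is alone in failing some item and that shared errors are sufficiently rare. Then the gap of `cBMM` is $\Omega(t^{-1/(2N-4)})$ from every start (Theorem 2).
- **Locked rankings.** Under a combinatorial condition from group testing, any $m$ models can be held in the top $m$ places, in any order, by the choice of initialization. Under a sufficiently large bounding constraint, each such trap contains a local minimizer (Theorem 3).
- **A logarithmic threshold.** On model-generated data satisfying the conditions in the abstract, the number of top places that can be prescribed arbitrarily has order $\log J$ (Theorem 4).

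These results do not contradict the conditional theorem of [1]. They limit how far its assumptions can be weakened and its conclusions strengthened. Related work is discussed in Appendix A.1.

## 2 Preliminary

Let $N\ge2$ and $\mathbf Y\in\{-1,1\}^{N\times J}$. Model $i$ *solves* item $j$ if $y_{ij}=1$ and *fails* it otherwise. All entries are observed unless stated otherwise. A feasible parameter is $\mathbf W=(\boldsymbol\theta,\mathbf a,\mathbf b)\in\mathbb R^N\times[0,\infty)^J\times\mathbb R^J$, and its matrix of scores (logits) is
$$\mathbf X=\boldsymbol\theta\mathbf a^\top+\mathbf 1\mathbf b^\top .$$
We set the temperature to 1, which only rescales $\mathbf X$. Put $\Phi(x)=1/(1+e^{-x})$ and $\varphi(x)=\log(1+e^{-x})$. The function $\varphi$ is convex, decreasing and 1-Lipschitz, and $\max(0,-x)<\varphi(x)\le e^{-x}$. The loss and its infimum are
$$\ell(\mathbf X)=\sum_j\ell_j,\qquad \ell_j=\sum_i\varphi(y_{ij}x_{ij}),\qquad \ell^*=\inf_{\mathbf W}\ell(\mathbf X).$$
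We write $\|\cdot\|_\infty$ for the largest absolute entry and $[N]=\{1,\dots,N\}$.

Let $\boldsymbol\Gamma$ have entries $\gamma_{ij}=(1+y_{ij})/2$. Iteration $t$ of `cBMM` forms
$$\tilde{\mathbf Y}=\mathbf X^{(t)}+4\big(\boldsymbol\Gamma-\Phi(\mathbf X^{(t)})\big),\qquad G(\mathbf X)=\ell(\mathbf X^{(t)})+\tfrac18\|\mathbf X-\tilde{\mathbf Y}\|_{\rm F}^2-\tfrac18\|\mathbf X^{(t)}-\tilde{\mathbf Y}\|_{\rm F}^2 .$$
Since $\varphi''\le1/4$, we have $G\ge\ell$, with equal values and gradients at $\mathbf X^{(t)}$. The algorithm minimizes $G$ over $\mathbf a\ge\mathbf0$, then over $\mathbf b$, then over $\boldsymbol\theta$. If $G$ does not depend on a block, that block is left unchanged. We let the iteration run indefinitely, so our lower bounds apply under any stopping rule.

## 3 Methodology

### 3.1 Hierarchical abilities

**Definition 1 (Podium and hierarchy).** A *podium* is a list $\pi=(i_1,\dots,i_m)$ of distinct models, with $1\le m\le N-1$. Put $T_r=[N]\setminus\{i_1,\dots,i_r\}$ and $T_0=[N]$. The *hierarchy* $C_\pi$ is the open set of $\boldsymbol\theta$ satisfying
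$$\theta_{i_r}-\max_{i\in T_r}\theta_i>N\Big(\max_{i\in T_r}\theta_i-\min_{i\in T_r}\theta_i\Big),\qquad r=1,\dots,m. \tag{1}$$
Let $\bar C_\pi$ be the set defined by the corresponding weak inequalities, and let $\ell_\pi=\inf\{\ell(\mathbf X):\boldsymbol\theta\in C_\pi\}$.

On $C_\pi$, the models $i_1,\dots,i_m$ hold the first $m$ places in that order. A podium of length $N-1$ specifies a complete ranking.

**Definition 2 (Private errors and disjunctness).** An item is a *private error* of model $i$ if $i$ is the only model that fails it. The matrix $\mathbf Y$ is *$d$-disjunct* if, for every model $u$ and every set of at most $d$ other models, some item is failed by $u$ and solved by the whole set.

The second notion is the superimposed-code condition of Kautz and Singleton [5], applied to the sets of errors. If every model has a private error, then $\mathbf Y$ is $d$-disjunct for all $d$.

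### 3.2 Boundedness

The score size needed for error $\varepsilon$ is
$$R_{\mathbf Y}(\varepsilon)=\inf\{\|\mathbf X\|_\infty:\ \mathbf W\text{ feasible},\ \ell(\mathbf X)\le\ell^*+\varepsilon\}.$$
This quantity does not depend on how the location and scale of $\boldsymbol\theta$ are fixed.

**Theorem 1 (Exact worst-case score size).** *Let $k=\min(N-1,J)$.*

*(i) For every $\mathbf Y$, even with missing entries, and every $0<\varepsilon\le1$,*
$$R_{\mathbf Y}(\varepsilon)\le N\Big(2NJ+2\log\frac1\varepsilon\Big)^{k}\Big(\frac{2N^2J}{\varepsilon}\Big)^{k-1}.$$

*(ii) Let $y_{ij}=-1$ exactly when $i=j\le k$. Then $\ell^*=k\log k$, and for $0<\varepsilon<1/(15N)$,*
$$R_{\mathbf Y}(\varepsilon)\ge\Big(\frac12\log\frac1{15N\varepsilon}\Big)^{k}\Big(\frac1\varepsilon\Big)^{k-1}.$$

The proof is in Appendix A.3. For fixed $N,J$ with $k\ge2$, it follows that the constraint $\|\mathbf X\|_\infty\le M$ raises the optimal loss, in the worst case, by
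$$\Theta\Big(\big(M^{-1}\log^kM\big)^{1/(k-1)}\Big)\qquad(M\to\infty).$$
In convex logistic regression, which includes the Rasch model $\mathbf a=\mathbf1$, scores of size $O(\log(1/\varepsilon))$ suffice on any fixed dataset [6]. The power of $1/\varepsilon$ is therefore the price of estimating discriminations.

### 3.3 Convergence

**Theorem 2 (Slow convergence from every start).** *Let $N\ge3$. Suppose that every model has at least $n\ge1$ private errors, and that at most $n/(240N^2)$ items are failed by more than one model. Then every feasible point satisfies*
$$\ell(\mathbf X)-\ell^*\ge n\min\Big\{\frac1{240N},\ \|\mathbf X\|_\infty^{-1/(N-2)}\Big\}. \tag{2}$$
*Every run of `cBMM` satisfies*
$$\|\mathbf X^{(t)}\|_\infty\le\|\mathbf X^{(0)}\|_\infty+\sqrt{24\,t\,\ell(\mathbf X^{(0)})}. \tag{3}$$
*Consequently $\ell(\mathbf X^{(t)})-\ell^*\ge c\,t^{-1/(2N-4)}$ for all $t\ge1$, where $c>0$ depends on the data and the initialization.*

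The proof is in Appendix A.4. For example, take $J=N$ and let model $i$ fail only item $i$. If the initial scores are polynomially bounded in $N$, then bringing the gap below $1/(240N)$ takes at least $N^{2N-O(1)}$ iterations.

Inequality (2) does not depend on the solver. On these data, any method whose scores grow as $O(t^C)$ has gap $\Omega(t^{-C/(N-2)})$.

### 3.4 Recovery stability

**Theorem 3 (Every podium is a trap).** *Let $1\le m\le N-1$ and let $\mathbf Y$ be $(m+1)$-disjunct. For every podium $\pi$ of length $m$ there is $\delta>0$ such that the nonempty, relatively open set*
$$U_\pi=\{\mathbf W\text{ feasible}:\ \boldsymbol\theta\in C_\pi,\ \ell(\mathbf X)<\ell_\pi+\delta\}$$
*has the following properties.*

*(i) (Locking) Every run of `cBMM` started in $U_\pi$ stays in $U_\pi$.*

*(ii) (Divergence) Every such run has $\|\mathbf W^{(t)}\|_\infty\to\infty$, so (H1) fails.*

*(iii) (Persistence under a bound) For all sufficiently large $M$, the problem constrained by $\|\mathbf W\|_\infty\le M$ has a local minimizer in $U_\pi$.*

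*If every model has at least $n\ge1$ private errors, this holds for all $N!$ complete rankings with $\delta=n/(120N)$.*

The proof is in Appendix A.5. Part (i) holds for any method whose successive iterates can be joined by a feasible path that never exceeds the initial loss. This includes exact block coordinate descent.

The traps need not be globally optimal. Suppose that all errors are private and model $i$ has $n_i\ge1$ of them. For a complete ranking $i_1,\dots,i_N$, Lemma 3 gives $\ell_\pi=\sum_r n_{i_r}h(N-r+1)$, where $h$ is the strictly increasing function defined in Appendix A.2. If the $n_i$ are distinct, every ranking other than the accuracy ranking has $\ell_\pi>\ell^*$.

## 4 Model-generated benchmarks

The hypotheses of Theorems 2 and 3 occur under a correctly specified model. Let the responses be independent, with success probabilities $P_{ij}$. This includes the 2PL model $P_{ij}=\Phi(a_j^*\theta_i^*+b_j^*)$.

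**Theorem 4 (Random responses).**

*(i) Suppose that $0<p\le P_{ij}\le1-p$ for all $i,j$, and let $1\le m\le N-1$. With probability at least $1-N^{m+2}\exp(-Jp^{m+2})$, Theorem 3 applies simultaneously to all podiums of length $m$.*

*(ii) Let $S,S'$ be disjoint sets of $m$ models each. Suppose that $P_{ij}+\kappa\le P_{i'j}$ for some $\kappa>0$ and all $i\in S$, $i'\in S'$ and $j$. With probability at least $1-Je^{-m\kappa^2/4}$, every run with $\mathbf a^{(t)}\ne\mathbf0$ for all $t$ has*
$$\min_{i\in S}\theta^{(t)}_i\ge\max_{i\in S'}\theta_i^{(t)}$$
*for at most $24\,\ell(\mathbf X^{(0)})/\kappa^2$ values of $t$.*

*(iii) Fix $N\ge3$, $A\ge1$ and $0<q\le1/(1000A^2N^4)$. If $q\le1-P_{ij}\le Aq$ for all $i,j$, then Theorem 2 applies with $n\ge Jq/4$, with probability tending to one as $J\to\infty$.*

The proof is in Appendix A.6.

**A logarithmic threshold.** Fix $p$ and $\kappa$, and let $J\to\infty$ with $\log N\le J^{1/3}$. By (i), with probability tending to one, every podium of length
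$$m\le\frac{\log J}{2\log(1/p)}-2$$
is a trap, including a podium of the weakest models. Now suppose that groups as in (ii) exist with $m\ge8\kappa^{-2}\log J$. With probability at least $1-1/J$, no non-degenerate run keeps $S$ in the top $m$ places. The number of places that initialization can prescribe arbitrarily is then $\Theta(\log J)$. By comparison, Hoeffding's inequality shows that average accuracy misorders a given pair in $S\times S'$ with probability at most $e^{-J\kappa^2}$.

**Zero discrimination inside a trap.** Fix $\boldsymbol\theta\in C_\pi$, and take an item that the winner $i_1$ fails and another model solves. By Lemma 3(iii), its optimal discrimination is exactly zero. Discarding items with zero fitted discrimination, as proposed in [1], would thus remove every item on which the winner is beaten.

## 5 Conclusion

The 2PL likelihood can force abilities onto $\min(N-1,J)$ widely separated scales. We determined the resulting worst-case score size, up to factors depending only on $N$ and $J$. The same hierarchies rule out a universal polynomial rate for `cBMM`, and they create traps with prescribed winners on model-generated data.

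**Limitation and future work.** Theorem 1 is sharp in $\varepsilon$, but we have no matching upper bound on the iteration count of `cBMM`. Theorem 2 concerns highly saturated benchmarks. The traps of Theorem 3 require widely separated abilities, and our general bound on their depth $\delta$ is exponentially small. We have not estimated their probability under the random initializations of [1].

**Impact statement.** A monotone loss and an unchanging leaderboard do not certify a ranking. Very large fitted ability gaps, together with zero discrimination on the leader's errors, are a reason to refit and to compare with average accuracy.

## A Appendices

### A.1 Related work

**Joint likelihood and 1-bit matrix completion.** Fischer [7] characterized when the Rasch likelihood has a finite maximizer. For logistic PCA, Song et al. [4] document diverging parameters and very slow progress of a majorization algorithm, without a rate. Statistical analyses commonly impose bounds on the parameters [8, 9]. The quadratic majorizer used by `cBMM` comes from [10, 11]. The algorithmic guarantees of [2, 3] hold from starts near a well-behaved true parameter, so they complement our bounds.

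**Diameter bounds.** The quantity $R_{\mathbf Y}$ is an analogue of the diameter in scaling problems, and we take from that literature the idea of turning a diameter bound into an iteration bound. For fixed weights, matrix scaling has diameter $O(n\log(1/\varepsilon))$ [12]. Franks and Reichenbach [13] construct three-dimensional arrays with diameter $\Omega(2^{n/3}\log(1/\varepsilon))$. There, as in logistic regression [6], the dependence on $\varepsilon$ remains logarithmic. In Theorem 1 it is polynomial, with a degree that grows with the dimension. Unattained infima with diverging factors are also familiar from tensor approximation [14].

**Spurious valleys.** Trapping a descent method in a connected component of a sublevel set is a standard argument [15]. Disjunct matrices and the union bound showing that random matrices are disjunct are standard in group testing. Our contribution is the ability hierarchy that connects these notions to the 2PL likelihood, and the rescaling argument showing that it is extremal.

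### A.2 Auxiliary lemmas

**Lemma 1 (Descent).** *Every run satisfies*
$$\|\mathbf X^{(t+1)}-\mathbf X^{(t)}\|_{\rm F}^2\le24\big(\ell(\mathbf X^{(t)})-\ell(\mathbf X^{(t+1)})\big).$$
*Moreover, $\mathbf W^{(t)}$ and $\mathbf W^{(t+1)}$ are joined by a feasible path, through the intermediate block updates, on which $\ell\le\ell(\mathbf X^{(t)})$.*

*Proof.* Let $\mathbf Z_0=\mathbf X^{(t)}$, and let $\mathbf Z_1,\mathbf Z_2,\mathbf Z_3$ be the scores after the three updates. The score matrix is affine in each block. Hence $\mathbf Z_s$ is the Euclidean projection of $\tilde{\mathbf Y}$ onto a closed convex set containing $\mathbf Z_{s-1}$, which gives $G(\mathbf Z_{s-1})-G(\mathbf Z_s)\ge\frac18\|\mathbf Z_s-\mathbf Z_{s-1}\|_{\rm F}^2$. Therefore
$$\ell(\mathbf Z_0)-\ell(\mathbf Z_3)\ge\frac18\sum_{s=1}^3\|\mathbf Z_s-\mathbf Z_{s-1}\|_{\rm F}^2\ge\frac1{24}\|\mathbf Z_3-\mathbf Z_0\|_{\rm F}^2. \tag{4}$$
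For the path, move each block in turn along a straight segment. On each segment $G$ is convex, so $\ell\le G\le G(\mathbf Z_0)=\ell(\mathbf Z_0)$. ∎

For a nonempty set $T$ of models, let $H_j(T)=\inf_{b\in\mathbb R}\sum_{i\in T}\varphi(y_{ij}b)$. This is the loss of the best constant fit to item $j$ on $T$, and $0\le H_j(T)\le N\log 2$.

**Lemma 2 (Tangent bound).** *At every feasible point,*
$$\sum_{i\in T}\varphi(y_{ij}x_{ij})\ge H_j(T)+\frac{a_j}{|T|}\sum_{\substack{v\in T\\ y_{vj}=1}}\ \sum_{\substack{u\in T\\ y_{uj}=-1}}(\theta_u-\theta_v).$$

*Proof.* If the responses are constant on $T$, the right side is zero. Otherwise let $\bar\gamma\in(0,1)$ be the fraction of $T$ that solves $j$. The best constant is $b=\Phi^{-1}(\bar\gamma)$, and the derivative of $x\mapsto\varphi(y_{ij}x)$ at $b$ is $\bar\gamma-\gamma_{ij}$. By convexity and $\sum_{i\in T}(\bar\gamma-\gamma_{ij})=0$, the left side is at least
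$$H_j(T)+\sum_{i\in T}(\bar\gamma-\gamma_{ij})(x_{ij}-b)=H_j(T)+a_j\sum_{i\in T}(\bar\gamma-\gamma_{ij})\theta_i .$$
This equals the stated right side. ∎

Fix a podium $\pi$ of length $m$. Let $\rho_j$ be the first $r$ such that $i_r$ fails item $j$, with $\rho_j=m+1$ if there is none. Put $K=\{j:\rho_j=m+1\}$. For $j\notin K$, put $H_j^\pi=H_j(T_{\rho_j-1})$. Let $\ell^*_{\rm sub}$ be the infimum of the 2PL loss on the submatrix $T_m\times K$, which is zero if $K$ is empty.

**Lemma 3 (Loss on a hierarchy).**

*(i) $\ell_\pi=\sum_{j\notin K}H_j^\pi+\ell^*_{\rm sub}$.*

*(ii) If $\boldsymbol\theta\in\bar C_\pi$, then $\ell_j\ge H_j^\pi$ for all $j\notin K$, and*
$$\ell(\mathbf X)\ge\ell_\pi+\sum_j\sum_{r<\rho_j}\varphi(x_{i_rj}). \tag{5}$$

*(iii) If $\boldsymbol\theta\in C_\pi$, model $i_1$ fails item $j$, and $a_j>0$, then $\ell_j>H_j([N])$.*

*Proof.* Write $\ell'$ for the right side of (i). Let $\boldsymbol\theta\in\bar C_\pi$, $j\notin K$ and $r=\rho_j$, and let $\omega$ be the range of $\boldsymbol\theta$ on $T_r$. Apply Lemma 2 to $T_{r-1}=\{i_r\}\cup T_r$. For each solver $v$, the failure $u=i_r$ contributes at least $N\omega$ to the inner sum. Each of the fewer than $N$ other failures contributes at least $-\omega$. Thus the loss of item $j$ on $T_{r-1}$ is at least $H_j^\pi$.

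The entries in $T_m\times K$ have total loss at least $\ell^*_{\rm sub}$. The entries not yet counted are exactly those in the double sum in (5). This proves (ii) with $\ell'$ in place of $\ell_\pi$, and in particular $\ell_\pi\ge\ell'$.

On $C_\pi$ each inner sum is strictly positive. This proves (iii) when some model solves $j$. If none does, then $\ell_j>0=H_j([N])$.

It remains to show $\ell_\pi\le\ell'$. Fix nearly optimal parameters for $T_m\times K$, perturbed so that $a_j>0$ for $j\in K$. For $j\notin K$, fix a nearly optimal constant $b_j$ for $H_j^\pi$. Set
$$\theta_{i_r}=D^{2(m+1-r)},\qquad a_j=D^{-2(m+1-\rho_j)-1}\quad(j\notin K),$$
and let $D\to\infty$. Eventually $\boldsymbol\theta\in C_\pi$. For $j\notin K$, we have $x_{ij}\to b_j$ on $T_{\rho_j-1}$. For every $j$ and every $r<\rho_j$, we have $x_{i_rj}\to+\infty$. The limiting loss is therefore arbitrarily close to $\ell'$. ∎

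The best constant fit to one failure among $s$ responses has loss
$$h(s)=s\log s-(s-1)\log(s-1)=\int_{s-1}^s(1+\log x)\,dx,\qquad h(1)=0.$$
The integral shows that $h(s)\le1+\log s$ and $h(s+1)-h(s)\ge\log(1+1/s)\ge1/(s+1)$.

**Lemma 4 (Private errors force a hierarchy).** *At a feasible point, label the models so that $\theta_1\ge\dots\ge\theta_N$. For a private error $j$ of model $r$, define its excess $e_j=\ell_j-h(N-r+1)$.*

*(i) $e_j\ge0$.*

*(ii) Let $1\le k\le N-1$, $0<\varepsilon<1/(15N)$ and $\lambda=\log(1/(15N\varepsilon))$. If each of the last $k$ models has a private error with excess at most $\varepsilon$, then $\|\mathbf X\|_\infty\ge(\lambda/2)^k\varepsilon^{-(k-1)}$.*

*(iii) If in addition $k=N-1$ and $\varepsilon\le1/(120N)$, then $\boldsymbol\theta\in C_{(1,\dots,N-1)}$ and $\|\mathbf X\|_\infty\ge\varepsilon^{-(N-2)}$.*

*Proof.* Put $g_r=\theta_r-\theta_{r+1}$. For a private error $j$ of model $r$, Lemma 2 with $T=\{r,\dots,N\}$ gives
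$$e_j\ge\frac{a_j}{N-r+1}\sum_{v>r}(\theta_r-\theta_v)+\sum_{i<r}\varphi(x_{ij}). \tag{6}$$
This proves (i).

Now let $r\ge2$ and $e_j\le\varepsilon$. By (6), $\varphi(x_{r-1,j})\le\varepsilon$, so $e^{-x_{r-1,j}}\le e^\varepsilon-1\le2\varepsilon$. Also $x_{rj}<\varphi(-x_{rj})\le\ell_j\le\log N+2$. Since $2e^2<15$,
$$a_jg_{r-1}=x_{r-1,j}-x_{rj}\ge\lambda>0 .$$
If also $r\le N-1$, the first term of (6) is at least $a_jg_r/2$, so $a_jg_r\le2\varepsilon$. Hence $g_{r-1}\ge(\lambda/2\varepsilon)\,g_r$.

Under the hypothesis of (ii), this holds for $r=N-k+1,\dots,N-1$. For the private error $j$ of model $N$, we obtain
$$2\|\mathbf X\|_\infty\ge a_jg_{N-k}\ge\Big(\frac{\lambda}{2\varepsilon}\Big)^{k-1}a_jg_{N-1}\ge\lambda\Big(\frac{\lambda}{2\varepsilon}\Big)^{k-1}.$$
This proves (ii).

In (iii), $\lambda\ge\log8>2$, which gives the norm bound. All gaps are positive and $g_{r-1}\ge120Ng_r$. Thus $\theta_{r+1}-\theta_N\le g_r/(120N-1)$ for every $r\le N-1$, and (1) holds. ∎

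When $m=N-1$, the submatrix $T_m\times K$ has one row, so $\ell^*_{\rm sub}=0$. In this case we set $H_j^\pi=0$ for $j\in K$ and define $e_j=\ell_j-H_j^\pi$ for all items. If $\pi$ lists the models in decreasing order of ability, this agrees with the excess in Lemma 4. Lemma 3 gives
$$\sum_je_j=\ell(\mathbf X)-\ell_\pi,\qquad\text{and every }e_j\ge0\text{ if }\boldsymbol\theta\in\bar C_\pi. \tag{7}$$

### A.3 Proof of Theorem 1

**Upper bound.** Put
$$\Lambda=NJ+\log(1/\varepsilon),\qquad \eta=\frac{\varepsilon}{2N^2J},\qquad Q=(2\Lambda)^k\eta^{-(k-1)}.$$
Choose a feasible point with $\ell(\mathbf X)<\ell^*+\varepsilon/2$. By continuity and relabeling, we may assume that all $a_j$ and all gaps $g_r=\theta_r-\theta_{r+1}$ are positive. Since $NJ\ge2$, we have $\ell(\mathbf X)<NJ\log2+1/2<\Lambda$. Every observed entry with $|x_{ij}|\ge\Lambda$ therefore has the sign of $y_{ij}$.

*Step 1: Compress the scales.* Let $z_{rj}=a_jg_r$ be the drop in column $j$ from row $r$ to row $r+1$. We seek positive $g'_r$ and $a'_j$ whose products $z'_{rj}=a'_jg'_r$ satisfy
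$$\begin{cases}z'_{rj}\le\eta&\text{if }z_{rj}<\eta,\\ z'_{rj}=z_{rj}&\text{if }\eta\le z_{rj}\le2\Lambda,\\ 2\Lambda\le z'_{rj}\le Q&\text{if }z_{rj}>2\Lambda.\end{cases} \tag{8}$$
In the variables $u_r=\log g'_r$ and $v_j=-\log a'_j$, this is a system $\alpha_{rj}\le u_r-v_j\le\beta_{rj}$, where $\alpha_{rj}=-\infty$ in the first case.

A system of difference constraints is feasible if and only if its constraint graph has no negative simple cycle [16]. Here this condition reads
$$\sum_{q=1}^s\alpha_{r_qj_q}\le\sum_{q=1}^s\beta_{r_{q+1}j_q} \tag{9}$$
for all $s\ge1$, all distinct $r_1,\dots,r_s$ and all distinct $j_1,\dots,j_s$, with $r_{s+1}=r_1$. There are $N-1$ gaps and $J$ items, so $s\le k$.

Suppose that no pair on the right of (9) is in the third case of (8). Then $\log z\le\beta$ for those pairs, while $\alpha\le\log z$ for all pairs. Since $\prod_qz_{r_qj_q}=\prod_qz_{r_{q+1}j_q}$, inequality (9) follows.

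Otherwise one term on the right equals $\log Q$. Every $\beta_{rj}$ is at least $\log\eta$, which is negative. The right side is therefore at least $\log Q+(k-1)\log\eta=k\log(2\Lambda)$. Every $\alpha_{rj}$ is at most $\log(2\Lambda)$, which is positive, so (9) holds again. Thus (8) is feasible.

*Step 2: Choose the intercepts.* Let $\boldsymbol\theta'$ have gaps $g'_r$. We choose each $b'_j$ so that every entry satisfies one of two alternatives:

- (a) $|x'_{ij}-x_{ij}|\le N\eta$;
- (b) $x_{ij}$ and $x'_{ij}$ have the same sign, and both have absolute value at least $\Lambda$.

Suppose that column $j$ has an entry with $|x_{pj}|\le\Lambda$, and set $x'_{pj}=x_{pj}$. If no drop between rows $i$ and $p$ exceeds $2\Lambda$, then each of these drops changes by at most $\eta$, and (a) holds. Otherwise the old and the new column both contain a drop of at least $2\Lambda$ between these rows, and (b) holds.

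Suppose instead that the column has no entry in $[-\Lambda,\Lambda]$. If it has a positive entry, let $p$ be the last such row and set $x'_{pj}=\Lambda$. When $p<N$ we have $z_{pj}>2\Lambda$, so $x'_{p+1,j}\le-\Lambda$. If the column has no positive entry, set $x'_{1j}=-\Lambda$. In both cases (b) holds for the whole column.

*Step 3: Compare the losses.* An observed entry of type (a) increases the loss by at most $N\eta$. An observed entry of type (b) has the correct sign, so its new loss is at most $e^{-\Lambda}$. Both quantities are at most $\varepsilon/(2NJ)$. Hence $\ell(\mathbf X')\le\ell^*+\varepsilon$.

Each new column has an entry in $[-\Lambda,\Lambda]$, and all its drops are at most $Q$. Therefore $\|\mathbf X'\|_\infty\le\Lambda+(N-1)Q\le NQ$, which proves (i).

**Lower bound.** Lemma 3(i) with $\pi=(N,N-1,\dots,2)$ gives $\ell^*\le\sum_{s=1}^kh(s)=k\log k$.

At any feasible point, sort the models by ability, breaking ties arbitrarily. For $j\le k$, let $s_j$ be the position, counted from the bottom, of the model that fails item $j$. These positions are distinct, and
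$$\ell(\mathbf X)\ge\sum_{j\le k}h(s_j)+\sum_{j\le k}e_j,$$
where each $e_j\ge0$ by Lemma 4(i). Since $h$ is increasing, $\ell^*=k\log k$.

If $\{s_1,\dots,s_k\}\ne[k]$, the first sum exceeds $\ell^*$ by at least $h(k+1)-h(k)\ge1/N$. Thus $\ell(\mathbf X)\le\ell^*+\varepsilon$ forces the $k$ failing models into the last $k$ places, with every $e_j\le\varepsilon$. Lemma 4(ii) completes the proof. ∎

### A.4 Proof of Theorem 2

Suppose that $\ell(\mathbf X)-\ell^*\le n\varepsilon$ with $0<\varepsilon\le1/(240N)$. Sort the models by ability and put $\pi=(1,\dots,N-1)$. Since $\ell_\pi\ge\ell^*$, the identity in (7) gives $\sum_je_j\le n\varepsilon$.

*Step 1: The point lies in a hierarchy.* Items with at most one failure have $e_j\ge0$. Every other item has $e_j\ge-H_j^\pi\ge-N$. The total excess of the private errors is therefore at most
$$n\varepsilon+N\cdot\frac{n}{240N^2}\le\frac n{120N}.$$
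Hence each model has a private error with excess at most $1/(120N)$. Lemma 4(iii) gives $\boldsymbol\theta\in C_\pi$.

*Step 2: The scores are large.* By (7), all excesses are now known to be non-negative. Each model therefore has a private error with excess at most $\varepsilon$. Lemma 4(iii) gives $\|\mathbf X\|_\infty\ge\varepsilon^{-(N-2)}$.

If $\ell(\mathbf X)-\ell^*\ge n/(240N)$, then (2) is immediate. Otherwise let $\varepsilon$ decrease to $(\ell(\mathbf X)-\ell^*)/n$ in the bound just proved. This gives (2).

*Step 3: The iterates move slowly.* By Lemma 1 and $\ell\ge0$,
$$\sum_{t\ge0}\|\mathbf X^{(t+1)}-\mathbf X^{(t)}\|_{\rm F}^2\le24\,\ell(\mathbf X^{(0)}). \tag{10}$$
The triangle and Cauchy–Schwarz inequalities give (3). Substituting (3) into (2) gives the rate. ∎

### A.5 Proof of Theorem 3

*Step 1: A uniform barrier.* Put $L=\ell_\pi+1$ and $\delta=\varphi((2N+1)L)\in(0,1)$. We claim that
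$$\boldsymbol\theta\in\bar C_\pi\setminus C_\pi\quad\Longrightarrow\quad\ell(\mathbf X)\ge\ell_\pi+\delta. \tag{11}$$
We may assume $\ell(\mathbf X)\le L$. For some $r$, the two sides of (1) are equal. Let $u$ and $v$ be models of largest and smallest ability in $T_r$, so that $\theta_{i_r}-\theta_u=N(\theta_u-\theta_v)$.

By disjunctness, some item $j$ is failed by $u$ and solved by every model in $\{i_1,\dots,i_r,v\}\setminus\{u\}$. The bound on the loss gives $x_{uj}\le L$, and also $x_{vj}\ge-L$ if $v\ne u$. Whether or not $v=u$,
$$x_{i_rj}=x_{uj}+N(x_{uj}-x_{vj})\le(2N+1)L .$$
Since $\rho_j>r$, inequality (5) proves (11).

Now suppose that $m=N-1$ and every model has at least $n$ private errors. Let $\boldsymbol\theta\in\bar C_\pi$ and $\ell(\mathbf X)<\ell_\pi+n/(120N)$. By (7), each model has a private error with excess below $1/(120N)$, so $\boldsymbol\theta\in C_\pi$ by Lemma 4(iii). Thus (11) also holds with $\delta=n/(120N)$. The remaining steps work for either value of $\delta$.

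*Step 2: Locking.* The set $U_\pi$ is nonempty by the definition of $\ell_\pi$, and relatively open by continuity. Start in $U_\pi$ and follow the paths of Lemma 1. The loss stays below $\ell_\pi+\delta$. A first exit of $\boldsymbol\theta$ from $C_\pi$ would occur in $\bar C_\pi\setminus C_\pi$, contradicting (11). This proves (i).

*Step 3: There is no KKT point in $U_\pi$.* On $U_\pi$ we have $\boldsymbol\theta\ne\mathbf0$. We also have $\mathbf a\ne\mathbf0$. Otherwise replacing $\boldsymbol\theta$ by $\mathbf0\in\bar C_\pi\setminus C_\pi$ would leave the loss unchanged, contradicting (11).

If $i_1$ solves every item with $a_j>0$, then $\partial\ell/\partial\theta_{i_1}<0$, so the point is not KKT. Otherwise $i_1$ fails some item $j$ with $a_j>0$. At a KKT point, $(a_j,b_j)$ would minimize the convex function $\ell_j$ over $[0,\infty)\times\mathbb R$ for the given $\boldsymbol\theta$. This would give $\ell_j\le H_j([N])$, contradicting Lemma 3(iii).

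*Step 4: Divergence.* Suppose that a run started in $U_\pi$ has a subsequence converging to some $\mathbf W$. The limit has $\boldsymbol\theta\in\bar C_\pi$ and loss below $\ell_\pi+\delta$, so $\mathbf W\in U_\pi$ by (11).

The block updates are continuous wherever $\boldsymbol\theta$ and $\mathbf a$ are nonzero, and all intermediate points stay in $U_\pi$. Hence the iteration map is continuous on $U_\pi$. The losses along the run converge, so one iteration from $\mathbf W$ does not decrease the loss.

By (4), none of the three updates changes $\mathbf X$. Since $\boldsymbol\theta,\mathbf a\ne\mathbf0$, none changes $\mathbf W$. Thus $\mathbf W$ minimizes its own surrogate in each block. The surrogate and the loss have the same gradient there, so $\mathbf W$ is a KKT point. This contradicts Step 3 and proves (ii).

*Step 5: Bounded problems.* Let $M$ be large enough that the box $\|\mathbf W\|_\infty\le M$ meets $U_\pi$. Minimize $\ell$ over the compact set of feasible points in the box with $\boldsymbol\theta\in\bar C_\pi$. The minimum is below $\ell_\pi+\delta$, so by (11) a minimizer has $\boldsymbol\theta\in C_\pi$. Since $C_\pi$ is open, this point is a local minimizer of the box-constrained problem. This proves (iii). ∎

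### A.6 Proof of Theorem 4

*Part (i).* Fix a model $u$ and a set of $\min(m+1,N-1)$ other models. Independently over items, an item is failed by $u$ and solved by the whole set with probability at least $p^{m+2}$. There are at most $N^{m+2}$ such choices. A union bound shows that $\mathbf Y$ is $(m+1)$-disjunct with the stated probability.

*Part (ii).* Let $\mathbf v=(\mathbf1_{S'}-\mathbf1_S)/m$. Each coordinate of $\mathbf v^\top\boldsymbol\Gamma$ has mean at least $\kappa$ and is a sum of $2m$ independent variables, each with range $1/m$. By Hoeffding's inequality and a union bound, all $J$ coordinates are at least $\kappa/2$ with probability at least $1-Je^{-m\kappa^2/4}$. We work on this event, which does not depend on the run.

Put $\mathbf w=\mathbf a^{(t+1)}/\|\mathbf a^{(t+1)}\|_1$. The normal equation of the $\boldsymbol\theta$-update is $(\tilde{\mathbf Y}-\mathbf X^{(t+1)})\mathbf w=\mathbf0$, that is,
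$$4\big(\boldsymbol\Gamma-\Phi(\mathbf X^{(t)})\big)\mathbf w=\big(\mathbf X^{(t+1)}-\mathbf X^{(t)}\big)\mathbf w .$$
Suppose that every model in $S$ is ranked at or above every model in $S'$ at time $t$. Since $\mathbf a^{(t)}\ge\mathbf0$, we have $\mathbf v^\top\Phi(\mathbf X^{(t)})\mathbf w\le0$. Multiplying the normal equation by $\mathbf v^\top$ gives
$$2\kappa\le\mathbf v^\top\big(\mathbf X^{(t+1)}-\mathbf X^{(t)}\big)\mathbf w\le2\|\mathbf X^{(t+1)}-\mathbf X^{(t)}\|_\infty .$$
Inequality (10) holds for every response matrix, so this occurs at most $24\,\ell(\mathbf X^{(0)})/\kappa^2$ times.

*Part (iii).* An item is a private error of a given model with probability at least $q(1-NAq)\ge q/2$. It is failed by two or more models with probability at most $(NAq)^2/2$. By Chebyshev's inequality, with probability tending to one, every model has at least $n=\lceil Jq/4\rceil$ private errors, and the number of items with several failures is at most
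$$J(NAq)^2\le\frac{Jq}{1000N^2}\le\frac{n}{240N^2}.$$
These are the hypotheses of Theorem 2. ∎
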